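\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\title{Two-Time-Scale Stochastic Approximation in High Dimension:\\ Sharp Limits of Decoupling and How to Reach Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
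\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\maketitle

\begin{abstract}
In two-time-scale stochastic approximation, the slow variable decouples if it converges at the mean-square rate $1/n$ while the fast variable is much less accurate. Sarkar and Aggarwal located the point at which decoupling fails for the uncorrected recursion. We locate the point at which it fails for every algorithm. The algorithm makes $n$ evaluations of an unknown contractive drift in dimension $d$, under additive Gaussian noise, so the worst-case fast error is at least of order $\min\{1,d/n\}$.

For general nonlinear analytic drifts, we give a derivative-free algorithm with slow error $O(1/n)$ whenever $d\le cn/\log^2n$. For $\sqrt n\le d\le n$, every algorithm has worst-case slow error at least
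\[
  (1-o(1))\,n^{-1}\cosh^2\!\big(c\sqrt{d/n}\,\log n\big).
\]
The Polyak--Juditsky covariance is uniformly attainable if and only if $d=o(n/\log^2n)$. For exactly locally linear drifts, the threshold is $d\asymp n/\log n$, and for $d\gg n/\log n$ no polynomial rate survives. Finally, in a normal form with analytic remainder and $d/n\to r^2$, the minimax error is $n^{-\gamma(r)+o(1)}$, where $\gamma(r)=\frac4\pi\arctan e^{-\pi r/2}$.
\end{abstract}

\section{Introduction}

Two-time-scale stochastic approximation (TTSA) seeks the common zero $(x^*,y^*)$ of two drifts through the recursion
\begin{align*}
  x_{k+1}&=x_k+\alpha_k\big(h(x_k,y_k)+\xi^x_{k+1}\big),\\
  y_{k+1}&=y_k+\beta_k\big(g(x_k,y_k)+\xi^y_{k+1}\big).
\end{align*}
Often the fast variable is a large auxiliary object, such as a critic or a lower-level solution, and the slow variable is the quantity of interest. One then wants the slow error to be unaffected by the fast error.

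In fixed dimension, this decoupling holds for linear drifts \cite{konda,kaledin} and under local linearity conditions \cite{mokkadem,han}. Contractivity alone gives the rate $1/k$ when both stepsizes have order $1/k$ \cite{chandak}. Sarkar and Aggarwal \cite{sarkar} considered $\alpha_k\asymp k^{-a}$, $\beta_k\asymp k^{-1}$ and a nonlinear remainder of order $1+\rho\le2$. They proved that the worst-case slow error has order $k^{-1}+k^{-a(1+\rho)}$. Their recursion thus tolerates a fast mean-square error of at most $k^{-1/(1+\rho)}$, and never more than $k^{-1/2}$. They removed this restriction in a normal form where the remainder is observed separately, and proposed simulator-based and multilevel debiasing for general TTSA as a direction for further work. Extrapolation across constant stepsizes has since been shown to cancel the leading stationary bias \cite{madhu}.

With a simulator and in fixed dimension, the fast error can simply be made $O(1/n)$. In dimension $d$ it cannot fall below order $d/n$. This suggests an algorithm-independent version of the decoupling question:
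\begin{quote}
\emph{How large can the unavoidable fast error be before every algorithm loses the rate $1/n$ for the slow variable?}
\end{quote}

Under finite smoothness $s$, the fast error must be polynomially small. This follows by taking $h=\theta-x$ and $g=\phi(x)-y$ in the lower bound $(d/n)^s$ for estimating a smooth functional $\phi(\theta)$ of a Gaussian mean \cite{kz}. The furthest reach of debiasing is therefore determined by the most regular drifts. We answer the question for analytic and for locally linear drifts.

\paragraph{Sharp threshold for analytic drifts.}
A fast mean-square error of order $1/\log^2n$ can be tolerated, and no larger order can. Both drifts may be nonlinear and unknown. The algorithm sees only their noisy values at real points, with fresh noise at each query. Table~\ref{tab:regimes} lists the regimes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
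Drift & Dimension & Minimax slow error\\
\midrule
Analytic & $d\le cn/\log^2n$ & $\Theta(1/n)$\\
Analytic & $d\gg n/\log^2n$ & $\gg1/n$\\
Locally linear & $d\le cn/\log n$ & $\Theta(1/n)$\\
Locally linear & $d=\Lambda n/\log n$, \ $C\le\Lambda\le c\log n$ & $n^{-\Theta(1/\log\Lambda)}$\\
Analytic normal form & $d/n\to r^2$ & $n^{-\gamma(r)+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Mean-square error of a scalar slow variable, optimized over all algorithms with $n$ queries.}
\label{tab:regimes}
\end{table}

\paragraph{Why analytic drifts stop at $n/\log^2n$.}
No query is likely to land much closer to $x^*$ than $\sqrt{d/n}$. The value of the slow drift at $x^*$ must be extrapolated across this gap. Precision $n^{-1/2}$ calls for polynomials of degree about $\log n$, and these can be extrapolated stably only across gaps of width $O(1/\log n)$.

\paragraph{Why linear drifts stop at $n/\log n$.}
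A linear fast drift can hide a chain of directions, each of which becomes visible only after the previous one has been learned. Each link costs about $d$ queries, and about $\log n$ links affect $y^*$ at precision $n^{-1/2}$. Linear coupling is harmless in fixed dimension, but here it is an obstruction.

\paragraph{Closest results in growing dimension.}
The jackknife gives root-$n$ inference for smooth estimating equations up to dimension about $n^{2/3}$ \cite{lin}. Chang and Kuchibhotla \cite{chang} obtain efficiency under the sufficient condition $d\log^2n=o(n)$ for a \emph{known} analytic functional of a mean, using its high-order derivatives. Here the functions are unknown and the target is an implicit root. Our lower bounds concern this black-box model and do not apply to theirs. Lower bounds for linear systems with exact matrix-vector products appear in \cite{derezinski}.

\paragraph{Technical novelty.}
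Suitable complex noise does not bias a holomorphic function; this observation goes back at least to Stefanski \cite{stefanski}. We simulate complex evaluations by real ones. One evaluation at full precision costs $d\log^2n$ queries, so a contraction run for $\log n$ steps would cost $d\log^3n$. Two cancellations allow almost all steps to use low precision. The first is a rotational symmetry of a recursive linear solver. The second is that a secant step applied to two independent estimates multiplies their biases. The underlying numerical tools are classical: differentiation on roots of unity \cite{lyness}, recursive iterative refinement \cite{kielbasinski}, and the operator secant method \cite{schmidt}.

The lower bounds adapt the ill-conditioning of analytic continuation \cite{trefethen}, chain instances from optimization \cite{nesterov}, and the idea of bounding the growth of overlap with planted directions \cite{simchowitz}. The normal-form estimator is a version of simulation-extrapolation \cite{cook}.

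\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We construct a black-box algorithm for nonlinear analytic TTSA that decouples for $d\le cn/\log^2n$ and is efficient for $d=o(n/\log^2n)$.
\item We prove that no algorithm improves the order of either condition.
\item We identify the threshold $n/\log n$ for locally linear drifts, and the order of the rate exponent beyond it.
\item We compute the exact minimax exponent in the normal form when $d$ is proportional to $n$.
\end{enumerate}

\section{Oracle model}

Write $z=(x,y)\in\R^{d_x}\times\R^{d_y}$ and $F=(h,g)$. Norms of real and complex vectors are Euclidean, and matrix norms are operator norms. Fix $\mu\in(0,1/2]$ and $L\ge4$.

An algorithm chooses real points $z_0,\dots,z_{n-1}$ adaptively, possibly at random. After choosing $z_k$, it observes
\[
  F(z_k)+\xi_{k+1}.
\]
It then returns $\widehat z=(\widehat x,\widehat y)$. It may use $n$, $\mu$, $L$ and the dimensions. The model includes TTSA with any stepsizes, averaging, batching, parallel runs and multilevel corrections.

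\begin{assumption}[Stability and noise]\label{ass:stability}
The map $F$ is $L$-Lipschitz, and
\[
  \ip{h(x,y)-h(x',y)}{x-x'}\le-\mu\norm{x-x'}^2.
\]
Let $\lambda(y)$ be the zero of $h(\cdot,y)$ and let $G(y)=g(\lambda(y),y)$. Then
\[
  \ip{G(y)-G(y')}{y-y'}\le-\mu\norm{y-y'}^2.
\]
The unique zero $z^*=(x^*,y^*)$ of $F$ satisfies $\norm{z^*}\le L$. The noises $\xi_k$ are independent $N(0,\Sigma)$ vectors, where $\Sigma\preceq I$ is unknown.
\end{assumption}

The drift conditions are the root-finding form of the usual contractive assumptions \cite{chandak}.

\begin{assumption}[Analyticity]\label{ass:analytic}
On the real open unit ball around $z^*$, the map $F$ agrees with a map that is holomorphic and bounded in norm by $L$ on the complex open unit ball around $z^*$.
\end{assumption}

We denote the extension by $F$ too, and put $J=DF(z^*)$. Let $\mathcal A_d$ be the class of problems with $d_x+d_y\le d$ that satisfy both assumptions. Let $\mathcal L_d\subset\mathcal A_d$ consist of those for which $F$ is affine on the unit ball around $z^*$. For a class $\mathcal C$, define
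\[
  \cR_n(\mathcal C)=\inf_{\text{algorithms}}\ \sup_{\text{problems in }\mathcal C\text{ with }d_y=1}\E(\widehat y-y^*)^2.
\]
The Gaussian location problems $F(z)=z^*-z$ belong to $\mathcal L_d$. They show that $\cR_n(\mathcal L_d)\ge c/n$ and that the worst-case fast mean-square error is at least $c\min\{1,d/n\}$. Unless stated otherwise, positive constants $c,C$ and the meaning of ``large $n$'' depend only on $\mu$ and $L$.

\section{Main results}

\begin{theorem}[Decoupling for analytic drifts]\label{thm:upper}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For large $n$ and $d\le cn/\log^2n$, there is an algorithm with at most $n$ queries such that, on every problem in $\mathcal A_d$,
\[
  \sup_{\norm u=1}\E\ip{u}{\widehat z-z^*}^2\le\frac Cn.
\]
In particular, $\E\norm{\widehat y-y^*}^2\le Cd_y/n$.
\item If $d_n=o(n/\log^2n)$, there are algorithms with at most $n$ queries, and vectors $\Xi_n\sim N(0,\Sigma)$ on the same probability space, such that uniformly over $\mathcal A_{d_n}$,
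\begin{equation}\label{eq:efficient}
  \sup_{\norm u=1}\E\ip{u}{\sqrt n(\widehat z-z^*)-J^{-1}\Xi_n}^2\longrightarrow0.
\end{equation}
\end{enumerate}
\end{theorem}

Section~\ref{sec:algorithm} describes the algorithm, and Appendix~\ref{app:upper} contains the proof. The covariance $J^{-1}\Sigma J^{-\top}$ in (b) is the one that averaging attains in fixed dimension \cite{polyak,mokkadem}.

\begin{theorem}[Matching lower bound]\label{thm:lower}
As $n\to\infty$, uniformly for $\sqrt n\le d\le n$,
\[
  \cR_n(\mathcal A_d)\ge\frac{1-o(1)}{n}\,\cosh^2\!\Big(\frac1{25}\sqrt{\frac dn}\,\log n\Big).
\]
The bound already holds on the subclass with $h(x,y)=x^*-x$, $J=-I$ and $\Sigma=I$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof.

\begin{corollary}[Phase transition]\label{cor:phase}
The quantity $n\cR_n(\mathcal A_{d_n})$ is bounded if $d_n\le cn/\log^2n$, and tends to infinity if $d_n\log^2n/n\to\infty$. The conclusion \eqref{eq:efficient} is attainable uniformly over $\mathcal A_{d_n}$ if and only if $d_n=o(n/\log^2n)$.
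\end{corollary}

Indeed, the classes increase with $d$, so Theorem~\ref{thm:lower} can be applied in dimension $\min\{d_n,n\}$. On its subclass, \eqref{eq:efficient} would give $n\E(\widehat y-y^*)^2\to1$. The lower bound excludes this along any subsequence on which $d_n\log^2n/n$ stays away from zero.

\begin{remark}[Relation to bias tracking]
The hard instances have the normal form of \cite{sarkar}, with $g(x,y)=-(y-y^*)+R(x-x^*)$. The tracker in that paper observes $R(x_k-x^*)$ separately from $g$. Subtracting this observation would reveal $y^*$ up to noise at every query. Theorem~\ref{thm:lower} shows that, beyond the threshold, simulator access cannot replace it.
\end{remark}

\begin{theorem}[Locally linear drifts]\label{thm:linear}
Let $\Lambda=(d\log n)/n$. There are constants $c,C,\Lambda_0$ such that, for large $n$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if $\Lambda\le c$, then $\cR_n(\mathcal L_d)\le C/n$;
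\item if $\Lambda_0\le\Lambda\le c\log n$, then $n^{-C/\log\Lambda}\le\cR_n(\mathcal L_d)\le n^{-c/\log\Lambda}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:linear} contains the proof. Thus, for every $\eta>0$, multiplying the dimension by a constant depending on $\eta$ raises the error from $O(1/n)$ to at least $n^{-\eta}$.

\subsection{The exact exponent in the normal form}

Let $\mathcal T_p$ be the class with $\Sigma=I$ and
\[
  h(x,y)=\theta-x,\qquad g(x,y)=\phi(x)-y.
\]
Here $\theta\in\R^p$ is unrestricted. The unknown function $\phi:\R^p\to\R$ extends holomorphically, with $|\phi|\le1$, to the tube $\{w\in\CC^p:\norm{\im w}<1\}$.

\begin{theorem}[Proportional regime]\label{thm:exponent}
If $p_n/n\to r^2$ with $r\in(0,\infty)$, then
\[
  \cR_n(\mathcal T_{p_n})=n^{-\gamma(r)+o(1)},\qquad \gamma(r)=\frac4\pi\arctan\big(e^{-\pi r/2}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this regime the fast variable has no consistent estimator, yet the slow variable converges at a polynomial rate. Theorem~\ref{thm:linear} shows that knowing the form of the fast drift is essential for this.

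\section{Debiasing general nonlinear TTSA}\label{sec:algorithm}

The algorithm uses a stepsize matrix $\Gamma=\operatorname{diag}(\alpha I,\beta I)$, a small constant $\varepsilon$, and large integers $\kappa_0,T$. All depend only on $\mu$ and $L$. Set
\[
  \kappa_j=2^j\kappa_0,\qquad m=\lceil\log_2\log_2n\rceil,\qquad M=\kappa_m.
\]

\paragraph{Noisy evaluation.}
Consider a combination $\sum_la_lF(p_l)$ with real points $p_l$, nonzero complex weights, and $A=\sum_l|a_l|$. Given a budget $b$, query $p_l$ in two batches of size $b_l=\lceil b|a_l|/A\rceil$. With batch means $\bar F_l'$ and $\bar F_l''$, return
\begin{equation}\label{eq:evaluation}
  \sum_la_l\Big(\frac{1+\ii}2\bar F_l'+\frac{1-\ii}2\bar F_l''\Big).
\end{equation}
A hat denotes such an evaluation, made with fresh queries and $b=\lceil8A^2d/\varepsilon^2\rceil$.

\paragraph{Complex points.}
For $\kappa'\ge\kappa$, Lemma~\ref{lem:stencil} provides real nodes $t_l$ and complex weights $c_l$ such that $\sum_lc_lP(t_l)=P(\ii/\kappa')$ for all polynomials $P$ of degree at most $\kappa$. Define
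\[
  F_{\kappa,\kappa'}(w)=\sum_lc_lF(\re w+t_l\kappa'\im w),\qquad F_\kappa=F_{\kappa,\kappa}.
\]
This approximates $F(w)$ using real arguments only.

\paragraph{Matrix-vector products.}
For a pair $\zeta=(\zeta_1,\zeta_2)$ of complex points, write $\zeta(s)=\zeta_1+s(\zeta_2-\zeta_1)$ and
\[
  \cJ(\zeta)=\int_0^1DF(\zeta(s))\,ds.
\]
Let $(s_l,w_l)_{l\le M}$ be the Gauss--Legendre rule on $[0,1]$. We approximate $\cJ(\zeta)v$ by
\begin{equation}\label{eq:product}
  D_j^\zeta(v)=\frac{2\kappa_j}{M}\sum_{l=1}^Mw_l\sum_{\omega^M=1}\bar\omega\,F_{\kappa_j}\Big(\zeta(s_l)+\frac{\omega v}{2\kappa_j}\Big).
\end{equation}

\paragraph{Linear solver.}
For fixed $\zeta$, the procedure $S_j(f)$ approximates $\cJ(\zeta)^{-1}f$. At level zero it is a linear TTSA:
\begin{equation}\label{eq:base}
  v_0=0,\qquad v_{t+1}=v_t+\Gamma\big(\widehat D_0^\zeta(v_t)-f\big),\qquad S_0(f)=v_T.
\end{equation}
At higher levels it solves, measures the residual more precisely, and solves again:
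\begin{equation}\label{eq:refine}
  v=S_j(f),\qquad \varrho=f-\widehat D_{j+1}^\zeta(v),\qquad S_{j+1}(f)=v+\tfrac12S_j(2\varrho).
\end{equation}

\paragraph{Secant recursion.}
The level-zero estimate is a warm start $z^\circ$, computed once by ordinary batched TTSA. For $j\ge1$, generate two level-$(j-1)$ estimates $\zeta_1,\zeta_2$ with separate queries. The level-$j$ estimate is
\begin{equation}\label{eq:secant-step}
  \zeta^+=\zeta_1-\kappa_j^{-1}S_j(f),\qquad f=\widehat{\kappa_jF_{\kappa_j}}(\zeta_1),
\end{equation}
where the solver uses the pair $(\zeta_1,\zeta_2)$. The output $\widehat z$ is the real part of a level-$m$ estimate, projected onto $\{\norm z\le L+1\}$.

\section{Proof ideas}

\paragraph{Cost of precision.}
Near $z^*$, a level-$j$ evaluation has deterministic error exponentially small in $\kappa_j$ and costs about $d\kappa_j^2$ queries. In both recursions, going down one level doubles the number of calls and divides their cost by four. The top level therefore dominates, and the total is $O(d\log^2n)$.

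\paragraph{Symmetry in the solver.}
Let $e_j(f;W)$ be the solver error when its evaluation noises are $W$. Refinement does not make this error very small, because every step adds noise. It does square the Lipschitz constant of the error as a function of $f$. Hence $e_j(f;W)$ is exponentially close to $e_j(0;W)$. The law of the latter is invariant under multiplication by $M$th roots of unity, including the contribution of all low-precision steps. It therefore has almost no effect on the mean of a holomorphic function.

\paragraph{Multiplying biases.}
The secant map
\[
  \cN(\zeta_1,\zeta_2)=\zeta_1-\cJ(\zeta_1,\zeta_2)^{-1}F(\zeta_1)
\]
equals $z^*$ whenever either argument does. We measure bias against all bounded holomorphic test functions. For independent inputs, the bias of the output is then at most the product of the input biases. So $\log\log n$ levels reduce it to $1/n$. The variance is controlled by the Gaussian Poincar\'e inequality.

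\paragraph{Lower bounds.}
For analytic drifts, we hide $y^*$ in a radial function that is below the noise level outside a ball around $x^*$ and much larger at its center. For linear drifts, we bound the information gained about each link of a random chain by the overlap of the queries with the preceding link and those after it.

\section{Conclusion and Discussion}

Debiasing extends decoupling to fast errors as large as $1/\log^2n$ for analytic drifts. For locally linear drifts the limit is $1/\log n$. Both orders are optimal over all algorithms that use noisy evaluations.

The results concern worst cases in growing dimension, and the constants in the algorithm are not designed for practical use. The lower bounds apply to any noise class that contains standard Gaussian noise. The analytic upper bound uses additive Gaussian noise in an essential way, to obtain the symmetry in the solver. We do not know whether its threshold persists under general martingale-difference noise. The exact rate for $\mathcal A_d$ above the threshold is also open.

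\begin{thebibliography}{99}
\bibitem{konda} V.~R. Konda and J.~N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.}, 14, 2004.
\bibitem{kaledin} M.~Kaledin, E.~Moulines, A.~Naumov, V.~Tadic, and H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. \emph{COLT}, 2020.
\bibitem{mokkadem} A.~Mokkadem and M.~Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. \emph{Ann. Appl. Probab.}, 16, 2006.
\bibitem{han} Y.~Han, X.~Li, and Z.~Zhang. Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation. arXiv:2401.03893.
\bibitem{chandak} S.~Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375.
\bibitem{sarkar} D.~Sarkar and V.~Aggarwal. Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it. arXiv:2606.14488.
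\bibitem{madhu} A.~Ch. Madhusudanarao and R.~Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246.
\bibitem{kz} V.~Koltchinskii and M.~Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.
\bibitem{lin} L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\bibitem{chang} W.~Chang and A.~K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\bibitem{derezinski} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{stefanski} L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18, 1989.
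\bibitem{lyness} J.~N. Lyness and C.~B. Moler. Numerical differentiation of analytic functions. \emph{SIAM J. Numer. Anal.}, 4, 1967.
\bibitem{kielbasinski} A.~Kie{\l}basi\'nski. Iterative refinement for linear systems in variable-precision arithmetic. \emph{BIT}, 21, 1981.
\bibitem{schmidt} J.~W. Schmidt. Eine \"Ubertragung der Regula Falsi auf Gleichungen in Banachr\"aumen I. \emph{Z. Angew. Math. Mech.}, 43, 1963.
\bibitem{trefethen} L.~N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT}, 60, 2020.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{simchowitz} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{cook} J.~R. Cook and L.~A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
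\bibitem{polyak} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\end{thebibliography}

\appendix

\section{Deterministic estimates}\label{app:deterministic}

Let $\BB(r)$ be the closed complex ball of radius $r$ around $z^*$. The Schwarz lemma and Cauchy's estimates, applied on complex lines, give
\begin{equation}\label{eq:cauchy}
  \norm{F(w)}\le L\norm{w-z^*}\ \text{ and }\ \norm{DF(w)}\le2L\quad\text{on }\BB(1/2),\qquad
  \norm{D^2F}\le8L\quad\text{on }\BB(1/4).
\end{equation}
The integer $\kappa_0$ is taken sufficiently large in terms of $\mu$ and $L$. In the lemmas of Appendices~\ref{app:deterministic} and~\ref{app:upper}, the constants $C$ do not depend on $\kappa_0$ or $T$. These lemmas hold for every integer $M\ge\kappa_j$, where $j$ is the level concerned.

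\begin{lemma}[Contraction]\label{lem:contraction}
There are $\alpha,\beta,q\in(0,1)$, $c_0>0$ and $K\ge2$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $z_{t+1}=z_t+\Gamma(F(z_t)+w_t)$ with real $z_0,w_t$, then
\[
  \norm{z_t-z^*}\le Kq^t\norm{z_0-z^*}+K\max_{s<t}\norm{w_s}.
\]
\item If a complex matrix $\cJ$ satisfies $\norm{\cJ-J}\le c_0$ and $Q=I+\Gamma\cJ$, then
\[
  \norm{Q^t}\le Kq^t,\qquad \sum_{t\ge0}\norm{Q^t}\le K,\qquad \norm\cJ\le K,\qquad\norm{\cJ^{-1}}\le K.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\lambda$ has Lipschitz constant $L_\lambda=L/\mu$, and $G$ has Lipschitz constant $L_G=L(1+L_\lambda)$. Put
\[
  a=\frac{4L_\lambda L_G}\mu,\qquad \alpha=\frac\mu{L^2},\qquad
  \beta=\min\Big\{\frac\mu{L_G^2},\frac{\alpha\mu}{4L(L_\lambda+a)}\Big\}.
\]
Let $X=x-\lambda(y)$ and $Y=y-y^*$. Use primes for their values at $z+\Gamma F(z)$. Expanding squares gives
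\[
  \norm{X+\alpha h(x,y)}\le(1-\alpha\mu/2)\norm X,\qquad \norm{Y+\beta G(y)}\le(1-\beta\mu/2)\norm Y.
\]
Since $\norm{g(x,y)-G(y)}\le L\norm X$, it follows that
\begin{align*}
  \norm{X'}&\le(1-\alpha\mu/2)\norm X+\beta L_\lambda\big(L\norm X+L_G\norm Y\big),\\
  \norm{Y'}&\le(1-\beta\mu/2)\norm Y+\beta L\norm X.
\end{align*}
Thus $V(z)=\norm X+a\norm Y$ contracts by the factor $q_0=1-\beta\mu/4$. This function is $C$-Lipschitz and comparable to $\norm{z-z^*}$. Iterating $V(z_{t+1})\le q_0V(z_t)+C\norm{w_t}$ proves (i) for any $q\ge q_0$.

Let $Q_0=I+\Gamma J$. Differentiating the noiseless $t$-step map at $z^*$ gives $\norm{Q_0^t}\le Cq_0^t$. The norm $\norm v_*=\sup_tq_0^{-t}\norm{Q_0^tv}$ on complex vectors satisfies $\norm v\le\norm v_*\le C\norm v$, and $Q_0$ contracts it by $q_0$. For small $c_0$, the matrix $Q$ contracts it by $q=(1+q_0)/2$. Together with $\cJ^{-1}=-\sum_tQ^t\Gamma$, this proves (ii).
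\end{proof}

\begin{lemma}[Complex values from real values]\label{lem:stencil}
For integers $\kappa'\ge\kappa\ge\kappa_0$, there are at most $2\kappa+3$ nodes $t_l\in[-1/8,1/8]$ and weights $c_l\in\CC$ such that
\[
  1\le\sum_l|c_l|\le e^{8\kappa/\kappa'},\qquad \sum_lc_lP(t_l)=P(\ii/\kappa')\quad\text{whenever }\deg P\le\kappa.
\]
Moreover, $\norm{F_{\kappa,\kappa'}-F}\le3^{-\kappa}$ on $\BB(1/\kappa')$, and $F_\kappa-F$ is $3^{-\kappa}$-Lipschitz on $\BB(1/\kappa)$.
\end{lemma}

\begin{proof}
Bernstein's growth inequality states that $|P(\ii s)|\le(s+\sqrt{1+s^2})^\kappa\max_{[-1,1]}|P|$ for $s\ge0$. Since $s+\sqrt{1+s^2}\le e^s$, rescaling gives
\[
  |P(\ii/\kappa')|\le A\max_{[-1/8,1/8]}|P|,\qquad A=e^{8\kappa/\kappa'}.
\]
By separation, the vector $((\ii/\kappa')^k)_{k=0}^\kappa$ lies in the convex hull of the compact set
\[
  \{c\,(t^k)_{k=0}^\kappa:\ |c|=A,\ t\in[-1/8,1/8]\}.
\]
Carath\'eodory's theorem in real dimension $2\kappa+2$ gives the nodes and weights. Taking $P=1$ gives $\sum_l|c_l|\ge1$.

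For complex vectors with $\norm a\le1/4$ and $\norm b\le5/4$, the map $t\mapsto F(z^*+a+tb)$ is holomorphic and bounded by $L$ for $|t|\le1/2$. On $|t|\le1/8$, it differs from its degree-$\kappa$ Taylor polynomial by at most $L4^{-\kappa}$. Hence the holomorphic map
\[
  (a,b)\longmapsto\sum_lc_lF(z^*+a+t_lb)-F(z^*+a+\ii b/\kappa')
\]
is bounded by $C4^{-\kappa}$. By Cauchy's estimate, it is $C4^{-\kappa}$-Lipschitz on $\{\norm a\le1/8,\ \norm b\le1\}$. Substitute $a=\re w-z^*$ and $b=\kappa'\im w$. Both claims follow because $C\kappa4^{-\kappa}\le3^{-\kappa}$ for $\kappa\ge\kappa_0$.
\end{proof}

We will also use an elementary consequence of Taylor expansion. If $\psi$ is holomorphic and bounded by $A$ for $|t|\le4$, then
\begin{equation}\label{eq:roots}
  \Big\lVert\frac1M\sum_{\omega^M=1}\psi(\omega)-\psi(0)\Big\rVert\le2A4^{-M},
\end{equation}
since only powers divisible by $M$ survive the average. For pairs, write $\norm{\zeta-\zeta'}=\max_i\norm{\zeta_i-\zeta_i'}$.

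\begin{lemma}[Matrix-vector products]\label{lem:product}
Let $\zeta,\zeta'\in\BB(1/(2\kappa_j))^2$. On $\{\norm v\le1\}$, the error $E_j(v)=D_j^\zeta(v)-\cJ(\zeta)v$ has Lipschitz constant at most $\eta_j=2\cdot3^{-\kappa_j}$. It satisfies $E_j(0)=0$ and $E_j(\omega v)=\omega E_j(v)$ whenever $\omega^M=1$. On the same set,
\begin{equation}\label{eq:base-point}
  \lVert D_j^\zeta(v)-D_j^{\zeta'}(v)\rVert\le C\norm{\zeta-\zeta'}.
\end{equation}
\end{lemma}

\begin{proof}
The two identities follow from $\sum_\omega\bar\omega=0$ and from reindexing the sum in \eqref{eq:product}. All arguments of $F_{\kappa_j}$ in that formula lie in $\BB(1/\kappa_j)$. Split $F_{\kappa_j}$ into $F$ and $F_{\kappa_j}-F$. By Lemma~\ref{lem:stencil}, the contribution of the second part is $3^{-\kappa_j}$-Lipschitz in $v$ and $2\kappa_j3^{-\kappa_j}$-Lipschitz in $\zeta$.

The contribution of $F$ vanishes at $v=0$ and has derivative
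\begin{equation}\label{eq:derivative}
  \sum_lw_l\,\frac1M\sum_{\omega^M=1}DF\Big(\zeta(s_l)+\frac{\omega v}{2\kappa_j}\Big)
\end{equation}
in $v$. By \eqref{eq:cauchy} and \eqref{eq:roots}, this is within $C4^{-M}$ of $\sum_lw_lDF(\zeta(s_l))$. The map $s\mapsto DF(\zeta(s))$ is holomorphic and bounded by $2L$ for $|s|\le4$. The quadrature has positive weights of total mass one and is exact for degrees below $M$. Its error is therefore at most $C4^{-M}$ as well. As $C4^{-M}\le3^{-\kappa_j}$, the Lipschitz bound for $E_j$ follows.

Finally, \eqref{eq:derivative} is $8L$-Lipschitz in $\zeta$. Integrating it from $0$ to $v$ proves \eqref{eq:base-point}.
\end{proof}

\begin{lemma}[The secant map]\label{lem:secant}
There is a constant $\delta\in(0,1/4]$ such that, on $\BB(\delta)^2$, we have $\norm{\cJ(\zeta)-J}\le c_0$, the map $\cN$ is holomorphic, and
\[
  \norm{\cN(\zeta)-z^*}\le C\norm{\zeta_1-z^*}\norm{\zeta_2-z^*}\le\delta/4.
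\]
\end{lemma}

\begin{proof}
By \eqref{eq:cauchy}, the map $\cJ$ is $8L$-Lipschitz, and $\cJ(z^*,z^*)=J$. So Lemma~\ref{lem:contraction}(ii) applies for small $\delta$. Since $F(\zeta_1)=\cJ(\zeta_1,z^*)(\zeta_1-z^*)$,
\[
  \cN(\zeta)-z^*=\cJ(\zeta)^{-1}\big[\cJ(\zeta_1,\zeta_2)-\cJ(\zeta_1,z^*)\big](\zeta_1-z^*).
\]
This gives the first bound with $C=8LK$. The second holds when $\delta\le1/(32LK)$.
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

We use two standard facts about a standard Gaussian vector $\mathsf G\in\R^p$. First,
\[
  \PP(\norm{\mathsf G}>\sqrt p+t)\le e^{-t^2/2}.
\]
Second, a real $A$-Lipschitz function of $\mathsf G$ has variance at most $A^2$. This is the Gaussian Poincar\'e inequality.

Fix the constants
\[
  c_1=\frac1{8K^2},\qquad c_2=\frac{c_1}{4L},\qquad \varepsilon=\min\Big\{\frac{c_1}{36K^2},\frac{c_2}{18K}\Big\},
\]
and put $r_j=c_2/\kappa_j$ and $\ell_j=2^{-\kappa_j}/(8K)$. After fixing $\kappa_0$, choose $T$ so that $K^2q^T\le\ell_0/2$.

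\paragraph{Warm start.}
The mean of $b$ noises has norm at most $4\sqrt{d/b}$, except with probability $e^{-d}$. Run the recursion of Lemma~\ref{lem:contraction}(i) from the origin for a constant number of steps, with batches of size $O(d)$. For any fixed radius, this uses $O(d)$ queries and gives a point $z^\circ$ within that radius of $z^*$, except with probability $O(e^{-d})$. In this appendix the radius is $r_0$.

\begin{lemma}[Evaluation noise]\label{lem:noise}
The error of \eqref{eq:evaluation} has the law of $\sigma\Sigma^{1/2}(\mathsf G'+\ii\mathsf G'')$, where $\mathsf G',\mathsf G''$ are independent standard Gaussian vectors and
\[
  \sigma^2=\sum_l\frac{|a_l|^2}{2b_l}\le\frac{A^2}{2b}.
\]
This law is invariant under multiplication by unit complex numbers. The errors of different evaluations in the algorithm are independent. With the default budget, $\sigma\le\varepsilon/(4\sqrt d)$, and the error has norm above $\varepsilon$ with probability at most $e^{-d}$.
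\end{lemma}

\begin{proof}
Let $\xi',\xi''$ be the two batch errors at $p_l$. They enter as $a_l[(\xi'+\xi'')/2+\ii(\xi'-\xi'')/2]$. The real and imaginary parts of the bracket are independent $N(0,\Sigma/(2b_l))$ vectors. Its law is thus unchanged by the phase of $a_l$, and summing gives the stated law. The noise is additive, and all weights and batch sizes are fixed in advance. Different errors are therefore fixed functions of disjoint sets of the $\xi_k$. The last claim is the Gaussian tail bound in dimension at most $2d$.
\end{proof}

For a list $W$ of evaluation errors, let $\norm W_\infty$ be the largest norm of an entry. In the next two lemmas, these lists are deterministic inputs. The symbol $\Delta$ denotes the difference between two runs.

Fix $\zeta\in\BB(1/(2\kappa_j))^2$ and write $\cJ=\cJ(\zeta)$. For $i\le j$, extend $E_i$ to all vectors by composing it with projection onto the unit ball. This preserves its Lipschitz constant and its symmetry. The \emph{extended solver} uses $\cJ v+E_i(v)$ in place of $D_i^\zeta(v)$. Write its output as $\cJ^{-1}f+e_j(f;W)$.

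\begin{lemma}[Linear solver]\label{lem:solver}
We have $e_j(0;0)=0$ and $e_j(\omega f;\omega W)=\omega e_j(f;W)$ for $\omega^M=1$. Moreover,
\begin{equation}\label{eq:solver}
  \norm{\Delta e_j}\le\ell_j\norm{\Delta f}+8K\norm{\Delta W}_\infty.
\end{equation}
If $\norm f\le c_1$ and $\norm W_\infty\le\varepsilon$, every matrix-vector product is applied to a vector of norm at most one. In that case the actual and extended solvers agree.
\end{lemma}

\begin{proof}
Every operation preserves zero and commutes with multiplication by $\omega$. This proves the first two identities.

\emph{Level zero.} With $Q=I+\Gamma\cJ$, unrolling \eqref{eq:base} gives
\[
  v_t-\cJ^{-1}f=-Q^t\cJ^{-1}f+\sum_{s<t}Q^{t-1-s}\Gamma\big(E_0(v_s)+W_s\big).
\]
Since $K\eta_0\le1/2$, Lemma~\ref{lem:contraction}(ii) yields
\begin{equation}\label{eq:base-bound}
  \max_t\norm{\Delta v_t}\le4K^2\norm{\Delta f}+2K\norm{\Delta W}_\infty.
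\end{equation}
Substituting this into the identity at $t=T$ gives
\[
  \norm{\Delta e_0}\le(K^2q^T+4K^3\eta_0)\norm{\Delta f}+2K\norm{\Delta W}_\infty.
\]
For large $\kappa_0$, we have $4K^3\eta_0\le\ell_0/2$. This proves \eqref{eq:solver} at level zero.

\emph{From level $i$ to level $i+1$.} Split $W=(W',W'',W''')$ according to the three operations in \eqref{eq:refine}. Put
\[
  e=e_i(f;W'),\qquad v=\cJ^{-1}f+e,\qquad \chi=E_{i+1}(v)+W''.
\]
Then
\[
  \varrho=-\cJ e-\chi,\qquad e_{i+1}(f;W)=-\cJ^{-1}\chi+\tfrac12e_i(2\varrho;W''').
\]
The induction hypothesis implies
\begin{align*}
  \norm{\Delta\chi}&\le2K\eta_{i+1}\norm{\Delta f}+(1+8K\eta_{i+1})\norm{\Delta W}_\infty,\\
  \norm{\Delta e_{i+1}}&\le2K\norm{\Delta\chi}+K\ell_i\norm{\Delta e}+4K\norm{\Delta W}_\infty\\
  &\le(4K^2\eta_{i+1}+K\ell_i^2)\norm{\Delta f}+(6K+16K^2\eta_{i+1}+8K^2\ell_i)\norm{\Delta W}_\infty.
\end{align*}
Here $K\ell_i^2=\ell_{i+1}/8$ and $8K^2\ell_i\le K$. For large $\kappa_0$, we also have $4K^2\eta_{i+1}\le\ell_{i+1}/2$ and $16K\eta_{i+1}\le1$. This proves \eqref{eq:solver}.

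\emph{Size of the arguments.} Suppose $\norm f\le c_1$ and $\norm W_\infty\le\varepsilon$, and compare with the zero run. At level zero, \eqref{eq:base-bound} gives $\norm{v_t}\le1$. At level $i+1$, we have $\norm v\le2Kc_1+8K\varepsilon\le1$ and
\[
  \norm{2\varrho}\le2K\ell_ic_1+18K^2\varepsilon+2\eta_{i+1}\le\frac{c_1}4+\frac{c_1}2+\frac{c_1}4.
\]
Both recursive calls therefore have inputs of norm at most $c_1$, and induction applies.
\end{proof}

\begin{lemma}[One secant step]\label{lem:step}
Let $j\ge1$ and $\zeta\in\BB(r_{j-1})^2$. In \eqref{eq:secant-step}, let $W^f$ be the evaluation error in $f$ and let $W$ be the solver's list of errors. Suppose $\lVert(W^f,W)\rVert_\infty\le\varepsilon$, and set
\[
  U=-\kappa_j^{-1}\big(\cJ(\zeta)^{-1}W^f+e_j(0;W)\big).
\]
Then
\begin{equation}\label{eq:step}
  \norm{\zeta^+-\cN(\zeta)-U}\le2^{-\kappa_j},\qquad \norm U\le r_j/2,\qquad \zeta^+\in\BB(r_j).
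\end{equation}
For any two sets of inputs satisfying these conditions,
\begin{equation}\label{eq:step-lip}
  \norm{\Delta\zeta^+}\le\frac{C_*}{\kappa_j}\big(\norm{\Delta\zeta}+\lVert\Delta(W^f,W)\rVert_\infty\big),
\end{equation}
where $C_*$ does not depend on $\kappa_0$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_j$ and $\cJ=\cJ(\zeta)$. We have $r_{j-1}\le1/(2\kappa)$ and
\[
  \norm f\le2Lc_2+\kappa3^{-\kappa}+\varepsilon\le c_1.
\]
So Lemma~\ref{lem:solver} applies, and
\[
  \zeta^+-\cN(\zeta)-U=-\cJ^{-1}(F_\kappa-F)(\zeta_1)-\kappa^{-1}\big(e_j(f;W)-e_j(0;W)\big).
\]
The right side has norm at most $K3^{-\kappa}+\ell_j\le2^{-\kappa}$. Also $\norm U\le9K\varepsilon/\kappa\le r_j/2$. By Lemma~\ref{lem:secant},
\[
  \norm{\zeta^+-z^*}\le Cr_{j-1}^2+r_j/2+2^{-\kappa}\le r_j.
\]

Now mark a second run by primes. Whenever its solver applies $D_i^{\zeta'}$ to a vector $v$, absorb $D_i^{\zeta'}(v)-D_i^\zeta(v)$ into the evaluation error. This expresses its output as that of the extended solver for $\zeta$, with input $f'$ and modified errors. Every such $v$ has norm at most one, so \eqref{eq:base-point} bounds each modification by $C\norm{\Delta\zeta}$. Hence \eqref{eq:solver} gives
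\[
  \norm{\Delta\zeta^+}\le\norm{\Delta\zeta_1-\kappa^{-1}\cJ^{-1}\Delta f}
  +\kappa^{-1}\big(\ell_j\norm{\Delta f}+8K\norm{\Delta W}_\infty+C\norm{\Delta\zeta}\big).
\]
Furthermore,
\[
  \kappa^{-1}\Delta f=\cJ(\zeta_1,\zeta_1')\Delta\zeta_1+\Delta\big[(F_\kappa-F)(\zeta_1)\big]+\kappa^{-1}\Delta W^f.
\]
We have $\norm{\cJ(\zeta_1,\zeta_1')-\cJ}\le C/\kappa$, and both $3^{-\kappa}$ and $\ell_j$ are at most $1/\kappa$. Substitution proves \eqref{eq:step-lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
The classes increase with $d$, so we may take $d=\lfloor cn/\log^2n\rfloor$.

\emph{Number of queries.} A level-$i$ evaluation has total weight at most $2e^8\kappa_i$ and uses at most $CM^3$ points. It costs at most $Cd\kappa_i^2+CM^3$ queries. The solver $S_j$ makes $T2^j$ evaluations at level zero and $2^{j-i}$ at each level $1\le i\le j$. There are $2^{m-j}$ secant steps of level $j$. In total there are $O(m2^m)$ evaluations, and their cost is at most
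\[
  Cd\sum_{j=1}^m2^{m-j}\sum_{i=0}^j2^{j-i}4^i+Cm2^mM^3\le Cd\log^2n+C\log^5n.
\]
Together with the warm start, this is at most $n$ for small $c$ and large $n$.

\emph{Truncation.} Condition on a warm start in $\BB(r_0)$. For the analysis, project every evaluation error onto the ball of radius $\varepsilon$. The projected errors remain independent and rotation invariant. By Lemma~\ref{lem:step}, every level-$j$ estimate $\zeta^{(j)}$ of this modified run lies in $\BB(r_j)$. In particular, the final projection is inactive.

The warm start fails, or the two runs differ, with probability at most $Cm2^me^{-d}\le n^{-3}$. The actual output is bounded, so it suffices to analyze the modified run.

\emph{Bias.} Let $\mathcal H$ consist of the holomorphic functions $\psi$ on the open ball of radius $\delta$ around $z^*$ with $|\psi|\le1$ and $\psi(z^*)=0$. Define
\[
  B_j=\sup_{\psi\in\mathcal H}\big|\E\psi(\zeta^{(j)})\big|.
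\]
Take $\kappa_0$ large enough that $r_0\le\delta/4$ and $2^{-\kappa_0}\le\delta/16$. The Schwarz lemma gives $B_0\le1/2$.

Fix $\psi\in\mathcal H$ and consider a step of level $j$. The function $\psi$ is $(2/\delta)$-Lipschitz on $\BB(\delta/2)$. Given $\zeta$, Lemma~\ref{lem:solver} shows that $\omega U$ has the same law as $U$ whenever $\omega^M=1$. Also $\norm{\cN(\zeta)-z^*}+4\norm U\le3\delta/4$. Apply \eqref{eq:roots} to $t\mapsto\psi(\cN(\zeta)+tU)$ and use \eqref{eq:step}. This gives
\[
  \big|\E\psi(\zeta^+)-\E\psi(\cN(\zeta_1,\zeta_2))\big|\le\frac2\delta2^{-\kappa_j}+2\cdot4^{-M}\le\frac4\delta2^{-\kappa_j}.
\]

Put $\Psi=\psi\circ\cN$. By Lemma~\ref{lem:secant} and the Schwarz lemma, $|\Psi|\le1/4$, and $\Psi$ vanishes when either argument is $z^*$. For each fixed $w$, we thus have $4\Psi(w,\cdot)\in\mathcal H$. So $w\mapsto\E\Psi(w,\zeta_2)$ is holomorphic, is bounded by $B_{j-1}/4$, and vanishes at $z^*$. Since $\zeta_1$ and $\zeta_2$ are independent, $|\E\Psi(\zeta_1,\zeta_2)|\le B_{j-1}^2/4$. Therefore
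\[
  B_j\le\frac14B_{j-1}^2+\frac4\delta2^{-2^j\kappa_0}.
\]
Induction gives $B_j\le2^{-2^j}$, and hence $B_m\le1/n$. For a real unit vector $u$, take $\psi(w)=u^\top(w-z^*)/\delta$. We obtain $|\E u^\top(\zeta^{(m)}-z^*)|\le1/n$.

\emph{Variance.} Let $L_j$ be the Lipschitz constant of $\zeta^{(j)}$ as a function of all its projected errors, in the norm $\norm\cdot_\infty$. Then $L_0=0$, and \eqref{eq:step-lip} gives $L_j\le C_*(L_{j-1}+1)/\kappa_j$. For $\kappa_0\ge2C_*$, it follows that $L_j\le2C_*/\kappa_j$.

Represent the errors as in Lemma~\ref{lem:noise}. Since projection is $1$-Lipschitz, $u^\top\re\zeta^{(m)}$ is a $C/(\kappa_m\sqrt d)$-Lipschitz function of one standard Gaussian vector. Its variance is at most
\[
  \frac C{d\kappa_m^2}\le\frac{C'}n.
\]
Adding the squared bias proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Choose negative integer powers of two $\vartheta=\vartheta_n\to0$ with $\vartheta\ge1/\log n$ and $d_n\le d:=\lceil\vartheta^3n/\log^2n\rceil$. Let $\kappa'=\kappa_m/\vartheta=\kappa_{m'}$, and now use $M=\kappa'$.

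Generate two level-$m'$ estimates $\zeta_1,\zeta_2$. By the count in (a), this takes $O(\vartheta n)$ queries. Then compute
\[
  \zeta^+=\zeta_1-\frac1{\kappa'}S_m(f),\qquad f=\kappa'\big(F_{\kappa_m,\kappa'}(\zeta_1)+Z\big),
\]
and return its real part, projected as before. In this last solver, multiply all budgets by $\vartheta^{-2}$, which costs $O(\vartheta n)$ queries. The vector $Z$ is the error of an evaluation of $F_{\kappa_m,\kappa'}(\zeta_1)$ that uses the remaining $(1-O(\vartheta))n$ queries.

That evaluation has total weight $A\in[1,e^{8\vartheta}]$. By Lemma~\ref{lem:noise}, $\re Z\sim N(0,\sigma^2\Sigma)$ with $n\sigma^2\le1+o(1)$. The Cauchy--Schwarz inequality gives $n\sigma^2\ge A^2\ge1$. Set $\Xi_n=-\re Z/\sigma$.

Condition on the warm start and truncate all errors other than $Z$, as in (a). Since $\kappa'\sqrt{d/n}\to0$, we have $\norm{\kappa'Z}\le\varepsilon$ except with probability $e^{-d}$. On this event $\norm f\le c_1$, and the calculation for \eqref{eq:step} gives
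\[
  \zeta^+-z^*+J^{-1}Z=\big(\cN(\zeta)-z^*\big)+\big(J^{-1}-\cJ(\zeta)^{-1}\big)Z-\frac{e_m(0;W)}{\kappa'}+O(1/n).
\]
We bound the second moments of the three terms in a fixed unit direction, using $d\kappa'^2\asymp\vartheta n$.

The first term has mean $O(1/n)$ by the bias argument in (a). Lemma~\ref{lem:secant} and Cauchy's estimate show that $\cN$ is $(C/\kappa')$-Lipschitz on $\BB(r_{m'})^2$. Its variance is thus at most $C/(d\kappa'^4)=o(1/n)$.

In the second term, the matrix has norm at most $C/\kappa'$ and is independent of $Z$. The second moment is $O(1/(n\kappa'^2))$.

Given $\zeta$, the third term is centered by symmetry. By \eqref{eq:solver} and the Poincar\'e inequality, its variance is at most $C\vartheta^2/(d\kappa'^2)=O(\vartheta/n)$.

The excluded events have total probability at most $n^{-3}$. They contribute $o(1)$ to \eqref{eq:efficient}, because $\widehat z$ is bounded and $\ip u{J^{-1}\Xi_n}$ has bounded fourth moment. Taking real parts completes the proof.
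\end{proof}

\section{Proof of the lower bound and the exact exponent}\label{app:lower}

Let $\mathbb S=\{t\in\CC:|\im t|<1\}$ and $\nu(r)=1-\gamma(r)$. Direct calculation gives
\begin{equation}\label{eq:nu}
  \cos\frac{\pi\nu(r)}2=\frac1{\cosh(\pi r/2)}=\nu'(r).
\end{equation}
In particular, $\nu(r)\ge r/3$ for $0\le r\le1$.

The map $t\mapsto\cosh(\pi t/2)$ sends $\mathbb S$ onto the right half-plane and identifies only $t$ and $-t$. Hence every even holomorphic function on $\mathbb S$ is a holomorphic function of $\cosh(\pi t/2)$.

\begin{lemma}[A concentrated analytic function]\label{lem:peak}
Let $r,\Omega>0$ and $a=1/\cosh\Omega$. There is an even function $\varphi:\R\to\R$ with
\[
  |\varphi(t)|\le a\quad\text{for }|t|\ge r,\qquad \varphi(0)=a\cosh(\Omega\nu(r)).
\]
In every dimension, $x\mapsto\varphi(\norm x)$ extends holomorphically to $\{\norm{\im w}<1\}$ and is bounded there by one.
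\end{lemma}

\begin{proof}
Write $\cos(\Omega t)=\Phi(\cosh(\pi t/2))$. Then $|\Phi|\le\cosh\Omega$ on the right half-plane and $|\Phi|\le1$ on $[1,\infty)$. Also $\Phi(\cos(\pi s/2))=\cosh(\Omega s)$ for $0\le s<1$. Define
\[
  \varphi(t)=a\,\Phi\Big(\frac{\cosh(\pi t/2)}{\cosh(\pi r/2)}\Big).
\]
This function is even, holomorphic and bounded by one on $\mathbb S$. It has the required real values by \eqref{eq:nu}. For a complex vector $w$, let $t^2=\sum_iw_i^2$. Then
\[
  (\im t)^2=\tfrac12\big(|t^2|-\re t^2\big)\le\norm{\im w}^2.
\]
Since $\varphi$ is a holomorphic function of $t^2$, this gives the extension.
\end{proof}

Take $a=\sqrt{(\log n)/n}$, so that $\Omega=(1/2+o(1))\log n$. For $\theta\in\R^p$ and $\varsigma\in[-1,1]$, consider
\begin{equation}\label{eq:hard}
  h(x,y)=\theta-x,\qquad g(x,y)=\varsigma\varphi(\norm{x-\theta})-y,\qquad\Sigma=I.
\end{equation}
Here $y^*=\varsigma\varphi(0)$ and $J=-I$. These problems belong to $\mathcal T_p$. By Cauchy's estimate, $F$ is $2$-Lipschitz. It is bounded by $3$ on the complex unit ball around $z^*$. So the problems also belong to $\mathcal A_{p+1}$ when $\norm\theta\le2$.

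Clipping $\widehat y$ to $[-\varphi(0),\varphi(0)]$ can only reduce its error. We therefore assume that the loss is at most $4\varphi(0)^2$.

\begin{lemma}[Bayes risk]\label{lem:bayes}
Let $\eta\in(0,1)$, $n_0>0$ and $r^2=(1-\eta)p/(n+n_0)$. Draw $\theta\sim N(0,I/n_0)$. Independently, draw $\varsigma$ with density $\cos^2(\pi\varsigma/2)$ on $[-1,1]$. Every algorithm for \eqref{eq:hard} satisfies
\[
  \E(\widehat y-y^*)^2\ge\varphi(0)^2\Big(\frac1{\log n+\pi^2}-4ne^{-\eta^2p/8}\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the event that some query has $\norm{x_k-\theta}<r$. We compare three joint laws of the parameters and the data. Under $\PP$, responses follow \eqref{eq:hard}. Under $\widetilde\PP$, the function $\varphi$ is set to zero on $(-r,r)$. Under $\PP_0$, it is set to zero everywhere. The target is $\varsigma\varphi(0)$ in each case. The first two laws agree on the complement of $\mathcal V$.

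Under $\PP_0$, the posterior of $\theta$ after $k$ responses is Gaussian with covariance $I/(n_0+k)$. Among balls of a given radius, an isotropic Gaussian gives the largest mass to the one centered at its mean. A union bound and the chi-squared lower tail bound give
\[
  \PP_0(\mathcal V)\le n\,\PP\big(\chi_p^2\le(1-\eta)p\big)\le ne^{-\eta^2p/4}.
\]

Given the parameters, $\widetilde\PP$ differs from $\PP_0$ by predictable shifts $\varsigma a_k$ of unit Gaussian responses, with $|a_k|\le a$. The likelihood ratio thus has second moment at most $e^{na^2}=n$ under $\PP_0$. By Cauchy--Schwarz, $\widetilde\PP(\mathcal V)\le ne^{-\eta^2p/8}$.

For fixed $\theta$, the Fisher information about $\varsigma$ under $\widetilde\PP$ is $\widetilde\E\sum_ka_k^2\le\log n$. The van Trees inequality \cite{gill} bounds the Bayes squared error below by the reciprocal of the mean Fisher information plus the information of the prior. The latter equals $\pi^2$. Hence
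\[
  \widetilde\E\big(\widehat y-\varsigma\varphi(0)\big)^2\ge\frac{\varphi(0)^2}{\log n+\pi^2}.
\]
Removing $\mathcal V$ lowers the left side by at most $4\varphi(0)^2\widetilde\PP(\mathcal V)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Lemma~\ref{lem:bayes} with $p=n_0=d-1$ and $\eta=1/2$. The event $\norm\theta>2$ has probability at most $e^{-p/2}$. It contributes at most $4\varphi(0)^2e^{-p/2}$ to the Bayes risk. Since $d\ge\sqrt n$, the worst-case risk over $\norm\theta\le2$ is at least
\[
  (1-o(1))\frac{\varphi(0)^2}{\log n}=\frac{1-o(1)}n\cosh^2(\Omega\nu(r)).
\]
For large $n$, we have $d/(5n)\le r^2\le1$ and $\Omega\ge(\log n)/3$. Therefore $\Omega\nu(r)\ge\sqrt{d/n}\,(\log n)/25$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Fix $\eta\in(0,1)$ and write $p=p_n$. Constants may now depend on $r$ and $\eta$.

\emph{Lower bound.} Apply Lemma~\ref{lem:bayes} with $n_0=1$. Its radius converges to $r\sqrt{1-\eta}$, so
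\[
  \cR_n(\mathcal T_p)\ge n^{-1+\nu(r\sqrt{1-\eta})+o(1)}.
\]
Now let $\eta\downarrow0$.

\emph{Upper bound.} Use $n_1=\lceil(1-\eta)n\rceil$ queries at the origin to obtain $\widehat\theta\sim N(\theta,I/n_1)$. Write
\[
  \widehat\theta=\theta+\bar rV,\qquad V\sim N\Big(0,\frac I{(1+\eta)^2p}\Big),\qquad \bar r=(1+\eta)\sqrt{p/n_1}.
\]
The function $\psi(t)=\E[\phi(\theta+tV);\ \norm V\le1]$ is even, holomorphic and bounded by one on $\mathbb S$. For real $t$, it is within $e^{-\eta^2p/2}$ of $\E\phi(\theta+tV)$. In particular, $\psi(0)$ is that close to $y^*$.

For real $s$, define $t(s)\ge\bar r$ by
\[
  \cosh\frac{\pi t(s)}2=\cosh\frac{\pi\bar r}2\,\cosh\frac{\pi s}2.
\]
Because $\psi$ is a holomorphic function of $\cosh(\pi t/2)$, the function $\widetilde\psi(s)=\psi(t(s))$ extends holomorphically to $\mathbb S$, with bound one. Let $\nu=\nu(\bar r)$, which stays in a compact subset of $(0,1)$. By \eqref{eq:nu}, $\widetilde\psi(\ii\nu)=\psi(0)$.

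Now set $\Omega=(\log n)/2$ and define
\[
  k(s)=\re\Big[\frac{\sin(\Omega w)}{\pi w}e^{-w^2}\Big]_{w=s-\ii\nu},\qquad A=\int_\R|k(s)|\,ds\le Ce^{\Omega\nu}.
\]
Integrate $\widetilde\psi$ against the complex kernel in brackets, and split the sine into two exponentials. For the term with $e^{\ii\Omega w}$, move the contour up toward $\im s=1$. This gives the residue $\widetilde\psi(\ii\nu)$ and a remainder $O(e^{-\Omega(1-\nu)})$. For the other term, move the contour down toward $\im s=-1$, which gives $O(e^{-\Omega(1+\nu)})$. The factor $e^{-w^2}$ justifies both shifts. Taking real parts,
\[
  \Big|\int_\R k(s)\psi(t(s))\,ds-\psi(0)\Big|\le Cn^{-(1-\nu)/2}.
\]

For each remaining query, draw $s$ with density $|k|/A$ and an independent copy $V'$ of $V$. Query
\[
  x=\widehat\theta+\sqrt{t(s)^2-\bar r^2}\,V',\qquad y=0.
\]
Multiply the slow response by $A\operatorname{sign}k(s)$, and let $\widehat y$ be the average of these products.

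Given $s$, the query $x$ has the law of $\theta+t(s)V$. Thus the bias of $\widehat y$ is $O(n^{-(1-\nu)/2})$. Its variance given $\widehat\theta$ is at most $2A^2/(n-n_1)$. By Cauchy's estimate, $\phi$ is $1$-Lipschitz on $\R^p$. So $\E[\widehat y\mid\widehat\theta]$ is $A$-Lipschitz in $\widehat\theta$ and has variance at most $A^2/n_1$.

The risk is therefore at most $Cn^{-\gamma(\bar r)}$. Since $\bar r\to r(1+\eta)/\sqrt{1-\eta}$, letting $\eta\downarrow0$ completes the proof.
\end{proof}

\section{Proof of the locally linear phase transition}\label{app:linear}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:linear}]
Use a warm start within $1/(2K)$ of $z^*$, and let $Q=I+\Gamma J$. Clip the final slow output to $[-L,L]$. This never increases the error, and it makes exponentially unlikely events negligible. We condition on a successful warm start.

\emph{Part (a).} We may take $d=\lfloor cn/\log n\rfloor$. Starting at $z^\circ$, run $H=\lceil\log n/\log(1/q)\rceil$ steps of the recursion in Lemma~\ref{lem:contraction}(i). At step $t$, use a batch of size
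\[
  b_t=\big\lceil64K^2d+\tfrac14(1-q)q^{H-1-t}n\big\rceil.
\]
The total cost is at most $n$ if $c$ is small. Except with probability $He^{-d}$, all batch errors $w_t$ have norm at most $1/(2K)$. For the analysis, project them onto that ball. They remain independent and centered, with covariance at most $I/b_t$. By Lemma~\ref{lem:contraction}(i), the iterates stay in the region where $F$ is affine. Hence
\[
  z_H-z^*=Q^H(z^\circ-z^*)+\sum_{t<H}Q^{H-1-t}\Gamma w_t.
\]
The slow coordinate has mean square at most $Cq^{2H}+C\sum_tq^{2(H-1-t)}/b_t\le C/n$.

\emph{Part (b).} Since $d\le cn$, the warm start uses at most $n/2$ queries. For any $z$, let $s=\max\{1,2\norm{z-z^\circ}\}$. Local linearity gives
\[
  J(z-z^*)=sF\Big(z^\circ+\frac{z-z^\circ}s\Big)-(s-1)F(z^\circ).
\]
Set $H=\lfloor\log n/(4\log\Lambda)\rfloor$ and $b=\lfloor n/(4H)\rfloor$. Run $H$ steps from $z^\circ$ with stepsize matrix $\Gamma$, estimating the right side with $b$ queries at each of the two points.

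Then $z_{t+1}-z^*=Q(z_t-z^*)+\Gamma w_t$. The error $w_t$ is conditionally centered, with conditional covariance at most $C(1+\norm{z_t-z^*}^2)I/b$. Thus $V_t=1+\E\norm{z_t-z^*}^2$ satisfies
\[
  V_{t+1}\le C(1+d/b)V_t\le\Lambda^2V_t,
\]
provided $\Lambda_0$ is large. In particular, $V_t\le2\sqrt n$ for $t\le H$. By orthogonality of the errors,
\[
  \E(y_H-y^*)^2\le Cq^{2H}+C\sqrt n/b\le n^{-c/\log\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:linear}]
Put
\[
  p=d-1,\qquad \tau=1+\Big\lceil\frac{2\log n}{\log\Lambda}\Big\rceil,\qquad a=\frac{e^{-\tau}}{10}.
\]
For large $n$, we have $\tau\le p/2$. Draw a uniformly random orthonormal family $v_1,\dots,v_\tau$ in $\R^p$ and an independent uniform sign $\varsigma$. Let $\Pi$ be projection onto $\{\norm x\le2\}$. Take $\Sigma=I$ and
\[
  h(x,y)=-x+\frac12v_1+\frac12\sum_{j=1}^{\tau-1}\ip{v_j}{\Pi x}v_{j+1},\qquad
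  g(x,y)=-y+\varsigma a\ip{v_\tau}{\Pi x}.
\]
The drift is $2$-Lipschitz and satisfies both monotonicity conditions with $\mu=1/2$. Its zero is
\[
  x^*=\sum_{j=1}^\tau2^{-j}v_j,\qquad y^*=\varsigma a2^{-\tau}.
\]
Since $\norm{x^*}<1$, the problem belongs to $\mathcal L_d$.

Let $\mathcal D_k$ consist of the algorithm's random seed and its first $k$ responses. For $1\le j\le\tau$, define the conditional mutual information and the overlap
\[
  I_j(k)=I(v_j,\dots,v_\tau,\varsigma;\mathcal D_k\mid v_1,\dots,v_{j-1}),\qquad
  O_j(k)=\E\sum_{i=j}^\tau\ip{v_i}{\Pi x_k}^2.
\]

\emph{Overlap limits information.} A random signal $S$ observed in standard Gaussian noise conveys information at most $\E\norm S^2/2$. Let $j\ge2$, and condition on $\mathcal D_k$ and $v_1,\dots,v_{j-1}$. After subtracting known terms, the signal in the next response is
\[
  \Big(\frac12\sum_{i=j-1}^{\tau-1}\ip{v_i}{\Pi x_k}v_{i+1},\ \ \varsigma a\ip{v_\tau}{\Pi x_k}\Big).
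\]
Since $a\le1/2$, the chain rule gives
\begin{equation}\label{eq:information}
  I_j(k)\le\frac18\sum_{l<k}O_{j-1}(l).
\end{equation}

\emph{Information limits overlap.} Given $v_1,\dots,v_{j-1}$, the remaining vectors span a uniform subspace of dimension $e\le\tau$ in a space of dimension $p'\ge p/2$. Let $B$ be the squared length of the projection of a fixed unit vector of that space onto this subspace. We can write $B=\chi_e^2/\chi_{p'}^2$, where the numerator is a partial sum of the denominator. The ratio is independent of the denominator, so $p'B=\E[\chi_e^2\mid B]$. Jensen's inequality gives $\E\exp(p'B/4)\le2^{e/2}$. Consequently, for every fixed $x$,
\[
  \E\Big[\exp\Big(\frac p{32}\sum_{i=j}^\tau\ip{v_i}{\Pi x}^2\Big)\ \Big|\ v_1,\dots,v_{j-1}\Big]\le\exp(\tau).
\]
Apply the entropy inequality $\E_Pf\le\mathrm{KL}(P\Vert P')+\log\E_{P'}\exp f$. Take $P$ to be the conditional joint law of the hidden variables and $\mathcal D_k$, and $P'$ the product of its two marginals. This gives
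\begin{equation}\label{eq:overlap}
  \frac p{32}\,O_j(k)\le I_j(k)+\tau.
\end{equation}

\emph{Iteration along the chain.} By \eqref{eq:information} and \eqref{eq:overlap},
\[
  O_j(k)\le\frac{32\tau}p+\frac4p\sum_{l<k}O_{j-1}(l),\qquad j\ge2.
\]
Starting from $O_1(k)\le4$ and bounding sums by integrals, induction yields
\[
  O_j(k)\le\frac{32\tau}p\exp(4k/p)+4\,\frac{(4k/p)^{j-1}}{(j-1)!}.
\]
Let $N=4n/p\le5(\log n)/\Lambda$. For large $\Lambda_0$, we have $N\le\tau$ and
\[
  \frac{N^{\tau-1}}{(\tau-1)!}\le\Big(\frac{3N}{\tau-1}\Big)^{\tau-1}\le\Big(\frac{8\log\Lambda}\Lambda\Big)^{\tau-1}\le\Lambda^{-(\tau-1)/2}\le\frac1n.
\]
Therefore $\sum_{k<n}O_\tau(k)\le8\tau N\exp(N)+4\le12\exp(2\tau)$.

The sign is independent of the vectors and affects only the slow response. Hence
\[
  I(\varsigma;\mathcal D_n)\le I(\varsigma;\mathcal D_n\mid v_1,\dots,v_\tau)\le\frac{a^2}2\sum_{k<n}O_\tau(k)\le0.06.
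\]
Pinsker's inequality gives $\E\big[\E[\varsigma\mid\mathcal D_n]^2\big]\le2I(\varsigma;\mathcal D_n)\le1/2$. Every estimator thus has Bayes risk at least
\[
  \tfrac12a^24^{-\tau}\ge\exp(-C\tau)\ge n^{-C'/\log\Lambda}.\qedhere
\]
\end{proof}

\end{document}
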